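# Approximating the Minimum-Norm Solution of an Equilibrium Problem under a Weak Minty Condition with Unknown Constants

Claude

*Autonomous unpublished manuscript*

**Abstract:** Khanpanuk, Pakkaranang, Wairojjana and Pholasa proved that an inertial Mann-type extragradient method converges strongly to the minimum-norm solution of a pseudomonotone equilibrium problem in a Hilbert space. We reach the same conclusion without pseudomonotonicity by replacing their extragradient step with a nested proximal loop. The convexity and Lipschitz-type assumptions are kept, and weak upper semicontinuity is relaxed to norm upper semicontinuity and demiclosedness. We assume that a minimum-norm solution satisfies a weak Minty inequality with constant $\eta$, and that $A+\lambda I$ has a Lipschitz inverse on its range for $1/\eta\le\lambda\le\ell_f$. Here $A$ is the diagonal subdifferential of the bifunction and $\ell_f$ is a one-sided Lipschitz-type constant. The second assumption is void when $\eta\ell_f<1$, and it permits arbitrarily large $\eta\ell_f$. The method uses none of these constants. An example shows that convergence can be lost if invertibility fails at a single value of $\lambda$.

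**Keywords:** equilibrium problem; weak Minty condition; Lipschitz-type condition; strong convergence; variational inequality; fixed-point problem

**MSC:** 47H10; 47J25; 65K15; 90C33

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal C\subset\mathcal H$ is nonempty, closed and convex, and $f:\mathcal C\times\mathcal C\to\mathbb R$ vanishes on the diagonal. We study the equilibrium problem

$$\text{find } p\in\mathcal C \text{ such that } f(p,y)\ge0\quad\forall y\in\mathcal C. \tag{EP}$$

Its solution set is denoted by $Ep(f,\mathcal C)$. Variational inequalities, fixed-point problems and Nash games can all be written in this form.

Building on the extragradient method of Tran et al. [1], Khanpanuk et al. [2] considered the scheme

$$\begin{cases}t_n=u_n+\phi_n(u_n-u_{n-1}),\\ y_n=\arg\min_{y\in\mathcal C}\{\chi_nf(t_n,y)+\frac12\|t_n-y\|^2\},\\ z_n=\arg\min_{y\in\mathcal H_n}\{\chi_nf(y_n,y)+\frac12\|t_n-y\|^2\},\\ u_{n+1}=(1-\rho_n-\varrho_n)u_n+\rho_nz_n,\end{cases}\tag{1}$$

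where $f$ is defined on $\mathcal H\times\mathcal H$, $\mathcal H_n\supset\mathcal C$ is a half-space and $\chi_n$ is self-adaptive. Their Theorem 1 gives $u_n\to P_{Ep(f,\mathcal C)}(0)$ for solvable problems under four conditions:

- (c1) $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$;
- (c2) $f$ is of Lipschitz type, in the sense of (d2) below;
- (c3) $f(\cdot,y)$ is sequentially weakly upper semicontinuous;
- (c4) $f(x,\cdot)$ is convex and subdifferentiable.

Condition (c1) can be replaced by the existence of a Minty solution, that is, a point $p$ with $f(y,p)\le0$ for all $y\in\mathcal C$. Deng et al. [3] prove strong convergence to a solution in this setting, using a line search in place of (c2).

For variational inequalities with an $L$-Lipschitz operator, one can go further and assume only the weak Minty inequality with a constant $\eta\ge0$, stated as (d3) below. Explicit methods were given for $\eta L<1/8$ by Diakonikolas et al. [4] and for $\eta L<1/2$ by Pethick et al. [5], with adaptive variants in [5,6]. The widest range we know of in terms of $\eta L$ is $\eta L<1$, due to Alacaoglu et al. [7]. Pethick et al. [8] removed a logarithm from its complexity bound. Both methods take $L$ as an input. Proximal point methods for related classes [9,10] presuppose that resolvents can be evaluated. This is a strongly monotone subproblem when the regularization exceeds a known hypomonotonicity constant [11,12]. Recent parameter-free extragradient methods for monotone and pseudomonotone operators include [13,14].

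In this paper, we keep the first and last lines of (1) and change the computation of $z_n$. The conditions (d1)–(d5) mentioned below are stated in Section 2.

- Theorem 1 gives strong convergence to a minimum-norm solution that satisfies the weak Minty inequality, under (d1)–(d5). Every solvable problem satisfying (c1)–(c4) is covered, with $\eta=0$.
- Theorem 2 needs only (d1)–(d4). A projection variant then converges strongly to some solution and reaches accuracy $\epsilon$ in $O(\epsilon^{-2}\log(1/\epsilon))$ proximal steps.
- Proposition 1 shows that the invertibility condition (d4) cannot be omitted, even at one point.

For variational inequalities, (d4) holds automatically if $\eta L<1$. It also holds for problems with $\eta L$ arbitrarily large, where the regularized subproblems that must be solved are themselves nonmonotone. Neither algorithm uses any constant of the problem.

Several ingredients are borrowed. The outer iteration is a relaxed inexact proximal point method, as in [7,9]. Nested contractions along a parameter come from the method of continuity, which Gaponenko [15] used as an algorithm for monotone equations. Theorem 2 uses the shrinking projections of Takahashi et al. [16].

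## 2. Preliminaries

For $x,y,z\in\mathcal C$, put

$$D(x,y,z)=f(x,z)-f(x,y)-f(y,z),$$

$$A(x)=\{v\in\mathcal H: f(x,y)\ge\langle v,y-x\rangle\ \ \forall y\in\mathcal C\}.$$

Thus $x$ solves (EP) exactly when $0\in A(x)$.

Let $\ell_f$ be the infimum of all $\ell\ge0$ for which there is $K\ge0$ with

$$D(x,y,z)\le\ell\|z-y\|^2+K\|x-2y+z\|^2\qquad\forall x,y,z\in\mathcal C.\tag{2}$$

For $\lambda\ge0$, let

$$m(\lambda)=\inf\left\{\frac{\|v-v'+\lambda(x-x')\|}{\|x-x'\|}: v\in A(x),\ v'\in A(x'),\ x\ne x'\right\}.$$

This lower Lipschitz constant is familiar from nonlinear spectral theory [17]. It is positive exactly when $A+\lambda I$ has a Lipschitz inverse on its range. The triangle inequality gives

$$m(\lambda')\ge m(\lambda)-|\lambda-\lambda'|.\tag{3}$$

We use the following conditions, with the convention $1/0=+\infty$.

**(d1)** For all $x,y\in\mathcal C$, $f(x,\cdot)$ is convex and lower semicontinuous, and $f(\cdot,y)$ is upper semicontinuous in norm.

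**(d2)** There are $c_1,c_2>0$ with $D(x,y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2$ for all $x,y,z\in\mathcal C$.

**(d3)** There are $p\in Ep(f,\mathcal C)$ and $\eta\ge0$ with $\langle v,x-p\rangle\ge-\eta\|v\|^2$ whenever $v\in A(x)$.

**(d4)** $m(\lambda)>0$ whenever $1/\eta\le\lambda\le\ell_f$.

**(d5)** If $v_k\in A(x_k)$, $x_k\rightharpoonup x$ and $v_k\to0$, then $x\in Ep(f,\mathcal C)$.

Condition (d4) is void when $\eta\ell_f<1$. We write $c=4c_1+c_2$, and $N_{\mathcal C}$ denotes the normal cone of $\mathcal C$.

**Lemma 1.** *(i) Condition (d2) implies $\ell_f\le c_1+c_2$.*

*(ii) Let $f(x,y)=\langle F(x),y-x\rangle$ with $F:\mathcal C\to\mathcal H$ being $L$-Lipschitz. Then (d1) and (d2) hold, and $A=F+N_{\mathcal C}$. If $h\ge0$ and $F+hI$ is monotone, then $\ell_f\le h$.*

**Proof.** Put $a=y-x$ and $b=z-y$. For every $\beta>0$,

$$\|a\|^2\le(1+\beta)\|b\|^2+(1+1/\beta)\|b-a\|^2,$$

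which gives (i). In (ii), we have $D(x,y,z)=\langle F(x)-F(y),b\rangle$, so (d2) holds with $c_1=c_2=L/2$. Condition (d1) and the formula for $A$ follow from the definitions. Finally,

$$D(x,y,z)\le h\|a\|^2+L\|a\|\|b-a\|\le(h+\beta)\|a\|^2+\frac{L^2}{4\beta}\|b-a\|^2.$$

Hence $\ell_f\le(h+\beta)(1+\beta)$ for every $\beta>0$. □

**Lemma 2** ([18])**.** *Let $a_n\ge0$ and $a_{n+1}\le(1-\varrho_n)a_n+\varrho_nb_n$ for all large $n$, where $\varrho_n\in(0,1)$, $\varrho_n\to0$, $\sum\varrho_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

A *state* is a triple $s=(x,z,v)\in\mathcal C\times\mathcal C\times\mathcal H$ such that

$$f(x,y)-f(x,z)\ge\langle v,y-z\rangle\qquad\forall y\in\mathcal C.\tag{4}$$

Given $\lambda>0$, $\tau\ge0$ and $w\in\mathcal H$, the *proximal step* $\mathcal P_{\lambda,w}$ sends $s$ to $(z,z^+,v^+)$, where

$$\begin{aligned}z^+&=\arg\min_{y\in\mathcal C}\Big\{f(z,y)+\frac\lambda2\|y\|^2-\langle w,y\rangle+\frac\tau2\|y-z\|^2\Big\},\\ v^+&=w-\lambda z^+-\tau(z^+-z).\end{aligned}\tag{5}$$

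Under (d1), this strongly convex program has a unique solution, and its optimality condition says that $(z,z^+,v^+)$ is a state. Since (5) uses only $z$, one step from any point of $\mathcal C$ supplies an initial state.

Put $b=z^+-z$ and $e=v+\lambda z-w$. Apply (4) to the old state with $y=z^+$ and to the new state with $y=z$. Adding the two gives $\langle v-v^+,b\rangle\le D(x,z,z^+)$. Since $v-v^+=e+(\lambda+\tau)b$, we obtain

$$(\lambda+\tau)\|b\|^2\le D(x,z,z^+)-\langle e,b\rangle.\tag{6}$$

The next lemma, in the spirit of the Brøndsted–Rockafellar theorem, places every state near the graph of $A$.

**Lemma 3.** *Assume (d1) and (d2). For every state $(x,z,v)$ there are $\bar z\in\mathcal C$ and $\bar v\in A(\bar z)$ with*

$$\|\bar z-z\|\le\|z-x\|,\qquad\|\bar v-v\|\le c\|z-x\|.$$

**Proof.** Iterate (5) with $\lambda=c$, $\tau=0$ and $w=v+cz$. This produces states $(z_{k-1},z_k,v_k)$ with $z_{-1}=x$, $z_0=z$ and $v_k=w-cz_k$. At each step $e=0$, so (6) and (d2) give

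$$\|z_{k+1}-z_k\|\le\tfrac12\|z_k-z_{k-1}\|.$$

Hence $z_k\to\bar z\in\mathcal C$ and $v_k\to\bar v=w-c\bar z$, and both estimates hold.

For $y\in\mathcal C$, (4) and (d2) yield

$$\langle v_k,y-z_k\rangle\le f(z_k,y)+c_1\|z_k-z_{k-1}\|^2+c_2\|y-z_k\|^2.$$

By upper semicontinuity, $\langle\bar v,y-\bar z\rangle\le f(\bar z,y)+c_2\|y-\bar z\|^2$. Replace $y$ by $\bar z+\beta(y-\bar z)$, use convexity, divide by $\beta$ and let $\beta\downarrow0$. This gives $\bar v\in A(\bar z)$. □

We call a state an *$\epsilon$-solution* if $\|v\|+\|z-x\|\le\epsilon$. By Lemma 3, $z$ is then within $\epsilon$ of a point $\bar z$ with $\operatorname{dist}(0,A(\bar z))\le(1+c)\epsilon$.

## 3. Main Results

We first describe an inner solver for the inclusion $w\in A(z)+\lambda z$. For an integer $N\ge2$, set

$$\tau=N^3,\qquad\delta=1/N,\qquad M=N^4,$$

and measure the error of a state $s=(x,z,v)$ by

$$r_{\lambda,w}(s)=\|v+\lambda z-w\|+\tau\|z-x\|.$$

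Let $\mathcal R^0_{\lambda,w}$ be the $M$-th iterate of $\mathcal P_{\lambda,w}$. For $j\ge1$, let $\mathcal R^j_{\lambda,w}$ be the $M$-th iterate of the map

$$s=(x,z,v)\longmapsto\mathcal R^{j-1}_{\lambda+\delta,\,w+\delta z}(s).\tag{7}$$

One application of $\mathcal R^j_{\lambda,w}$ consists of $M^{j+1}$ proximal steps.

We use the depth $d=N^2$. **If $\eta\ell_f<1$, the results of this section also hold with $d=0$**, so that no nesting is needed. The proofs cover both choices.

The following procedure selects the regularization parameter.

> **Search$(N,t,\varepsilon,s^\circ)$.** Set $\lambda=\delta$ and $s=s^\circ$. While $\lambda<N$ and $r_{\lambda,\lambda t}(s)>\varepsilon$, compute $s'=\mathcal R^d_{\lambda,\lambda t}(s)$ and proceed as follows.
>
> - If $r_{\lambda,\lambda t}(s')\le\frac12r_{\lambda,\lambda t}(s)$, set $s=s'$.
> - Otherwise, increase $\lambda$ by $\delta$ and set $s=s^\circ$.
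>
> Return $(\lambda,s)$. The search is *successful* if $r_{\lambda,\lambda t}(s)\le\varepsilon$.

For $\varepsilon>0$ the search is finite. It applies the solver for fewer than $N^2$ values of $\lambda$, and for each of them at most

$$2+\log_2\big(1+r_{\lambda,\lambda t}(s^\circ)/\varepsilon\big)\tag{8}$$

times.

> **Algorithm 1** (Inertial Mann-type scheme with nested proximal steps)
>
> **STEP 0:** Take $u_{-1},u_0\in\mathcal H$, a state $s_{-1}$, and integers $N_n\ge2$ with $N_n\to\infty$. Take $\rho_n,\varrho_n\in(0,1)$ and $\varsigma_n\ge0$ with
> $$\rho_n\to0,\qquad\varrho_n/\rho_n\to0,\qquad\sum\varrho_n=\infty,\qquad\varsigma_n/\varrho_n\to0.$$
>
> **STEP 1:** Pick $\phi_n\ge0$ with $\phi_n\|u_n-u_{n-1}\|\le\varsigma_n$, and put $t_n=u_n+\phi_n(u_n-u_{n-1})$.
>
> **STEP 2:** Put $\varepsilon_n=\varrho_n/N_n^2$. Let $(\lambda_n,s_n)$ be the output of Search$(N_n,t_n,\varepsilon_n,s_{n-1})$, and write $s_n=(x_n,z_n,v_n)$.
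>
> **STEP 3:** Put $u_{n+1}=(1-\rho_n-\varrho_n)u_n+\rho_nz_n$. Increase $n$ by one and return to STEP 1.

The main estimate is that the inner solver works down to a level strictly below $1/\eta$.

**Lemma 4.** *Assume (d1)–(d4). There are $\lambda_*>0$ with $\eta\lambda_*<1$ and an integer $N_*$ such that, for $N\ge N_*$ and $\lambda\in[\lambda_*,N]$,*

$$r_{\lambda,w}\big(\mathcal R^d_{\lambda,w}(s)\big)\le N^{-4}\,r_{\lambda,w}(s)$$

*for every $w\in\mathcal H$ and every state $s$.*

**Proof.** *Choice of constants.* We choose $\ell>\ell_f$, $\gamma>0$ and $\lambda_*\in(0,1/\eta)$ so that

$$\lambda_*\le\lambda<\ell+\gamma\quad\Longrightarrow\quad m(\lambda)\ge\gamma.\tag{9}$$

If $\eta\ell_f<1$, take $\ell_f<\ell<\lambda_*<1/\eta$ and $\gamma=\lambda_*-\ell$. Then (9) is void.

Otherwise, (d4), (3) and compactness give $\gamma\in(0,1/\eta)$ with $m\ge3\gamma$ on $[1/\eta,\ell_f]$. Take $\lambda_*=1/\eta-\gamma$ and $\ell=\ell_f+\gamma$. Then (9) follows from (3).

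Fix $K$ such that (2) holds for this $\ell$. We take $N$ so large that

$$N\ge\max\{2c,\ 18/\gamma,\ \ell+\gamma\},\qquad\tau\ge\max\{2K,\ c+\ell+2\gamma\},$$

$$4(1+2\gamma/\tau)^{-(M-1)/2}\le N^{-4}.\tag{10}$$

The last requirement can be met because its left side is $e^{-\gamma N(1+o(1))}$.

Put $\Lambda_j=\lambda+(d-j)\delta$ for $0\le j\le d$. For either choice of depth, $\ell+\gamma\le\Lambda_0\le2N$. Define

$$\mu_j=\begin{cases}\Lambda_j-\ell-7/N-2j/N^3&\text{if }\Lambda_j\ge\ell+\gamma,\\ \gamma/2&\text{otherwise.}\end{cases}$$

Since $j\le N^2$, we have $\gamma/2\le\mu_j\le2N$.

We prove the following by induction on $j$. For every $w$ and every state $s=(x,z,v)$, the state $s'=(x',z',v')=\mathcal R^j_{\Lambda_j,w}(s)$ satisfies

$$r(s')\le N^{-4}r(s),\qquad\mu_j\|z'-z\|\le r(s),\tag{11}$$

where $r=r_{\Lambda_j,w}$. The case $j=d$ proves the lemma.

*The case $j=0$.* Let $b_0=z-x$, and let $b_1,\dots,b_M$ be the increments of the middle component in the $M$ proximal steps. If $\|b_1\|>\|b_0\|$, then (6) and (d2) give $(\tau-c)\|b_1\|\le\|v+\Lambda_0z-w\|$. Otherwise $\tau\|b_1\|\le\tau\|b_0\|$. In both cases,

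$$(\tau-c)\|b_1\|\le r(s).$$

After the $k$-th step, $k\ge1$, the vector $e$ in (6) equals $-\tau b_k$. By (2) and $\tau\ge2K$,

$$\begin{aligned}(\Lambda_0+\tau)\|b_{k+1}\|^2&\le\ell\|b_{k+1}\|^2+K\|b_{k+1}-b_k\|^2+\tau\langle b_k,b_{k+1}\rangle\\&\le\ell\|b_{k+1}\|^2+\frac\tau2\big(\|b_k\|^2+\|b_{k+1}\|^2\big).\end{aligned}$$

Put $\sigma=\Lambda_0-\ell\in[\gamma,2N]$ and $q=(1+2\sigma/\tau)^{-1/2}$. Then $\|b_{k+1}\|\le q\|b_k\|$, and (10) gives

$$r(s')=2\tau\|b_M\|\le4q^{M-1}r(s)\le N^{-4}r(s).$$

Summing the increments gives $(\tau-c)(1-q)\|z'-z\|\le r(s)$. Since $(1+2\beta)^{-1/2}\le1-\beta+\frac32\beta^2$ for $\beta\ge0$,

$$(\tau-c)(1-q)\ge\sigma-\frac{3\sigma^2}{2\tau}-\frac{c\sigma}\tau\ge\sigma-\frac7N=\mu_0.$$

This proves (11) for $j=0$.

*The induction step.* Let $s^0=s,s^1,\dots,s^M=s'$ be the iterates of (7) at level $\Lambda_j$. Denote their middle components by $z^k$, and put $\tilde r_k=r_{\Lambda_{j-1},\,w+\delta z^k}$. By the definition of the residual,

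$$\tilde r_k(s^k)=r(s^k),\qquad r(s^{k+1})\le\tilde r_k(s^{k+1})+\delta\|z^{k+1}-z^k\|.$$

The induction hypothesis therefore gives

$$\|z^{k+1}-z^k\|\le\frac{r(s^k)}{\mu_{j-1}},\qquad r(s^{k+1})\le\Big(N^{-4}+\frac\delta{\mu_{j-1}}\Big)r(s^k).\tag{12}$$

The factor in parentheses is at most $\frac1{16}+\frac19<\frac12$. Hence $r(s')\le2^{-M}r(s)\le N^{-4}r(s)$. For the second inequality in (11), there are two cases.

**Case 1:** $\Lambda_j\ge\ell+\gamma$. Summing (12) gives

$$\big[(1-N^{-4})\mu_{j-1}-\delta\big]\,\|z'-z\|\le r(s).$$

The bracket is at least $\mu_{j-1}-2N^{-3}-\delta=\mu_j$.

**Case 2:** $\Lambda_j<\ell+\gamma$. Then $m(\Lambda_j)\ge\gamma$ by (9). Let $(\bar z,\bar v)$ and $(\bar z',\bar v')$ be the pairs that Lemma 3 associates with $s$ and $s'$. We have

$$\gamma\|\bar z-\bar z'\|\le\|\bar v+\Lambda_j\bar z-w\|+\|\bar v'+\Lambda_j\bar z'-w\|.$$

The estimates of Lemma 3 now give

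$$\begin{aligned}\gamma\|z-z'\|&\le\|v+\Lambda_jz-w\|+\|v'+\Lambda_jz'-w\|\\&\quad+(c+\Lambda_j+\gamma)\big(\|z-x\|+\|z'-x'\|\big)\\&\le r(s)+r(s')\le2r(s).\end{aligned}$$

Since $\mu_j=\gamma/2$, the induction is complete. □

**Lemma 5.** *Assume (d1)–(d4). There are $\bar\lambda>0$ and $\theta\in(0,1]$ such that the following holds for all sufficiently large $N$, uniformly in $t$, $\varepsilon>0$ and $s^\circ$. Search$(N,t,\varepsilon,s^\circ)$ is successful, and its output $(\lambda,(x,z,v))$ has $\lambda\le\bar\lambda$. Moreover, there are $\bar z\in\mathcal C$ and $\bar g\in\mathcal H$ such that $\lambda\bar g\in A(\bar z)$ and, with $\bar t=\bar z+\bar g$,*

$$\|\bar t-t\|\le\|\bar z-z\|+\|\bar g-(t-z)\|\le2N\varepsilon,\tag{13}$$

$$\langle\bar g,\bar t-p\rangle\ge\theta\|\bar g\|^2.\tag{14}$$

**Proof.** Fix $\bar\lambda\in(\lambda_*,1/\eta)$ and put $\theta=1-\eta\bar\lambda$. Let $N\ge N_*$ satisfy $\lambda_*+1/N\le\bar\lambda<N$ and $\tau\ge c$.

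By Lemma 4, the search never increases $\lambda$ beyond the first multiple of $\delta$ that is at least $\lambda_*$. It therefore stops with $\lambda\le\bar\lambda<N$, so it is successful.

Take $(\bar z,\bar v)$ from Lemma 3 and put $\bar g=\bar v/\lambda$. Then $\|\bar z-z\|\le\varepsilon$ and

$$\|\bar v-\lambda(t-z)\|\le\|v+\lambda z-\lambda t\|+c\|z-x\|\le\varepsilon.$$

Since $\lambda\ge1/N$, this gives (13). By (d3), $\langle\bar g,\bar z-p\rangle\ge-\eta\lambda\|\bar g\|^2$. Adding $\|\bar g\|^2$ gives (14). □

**Lemma 6.** *Assume (d1)–(d4). The sequences $\{u_n\}$ and $\{s_n\}$ of Algorithm 1 are bounded. For large $n$, the vectors $\bar g_n$ supplied by Lemma 5 satisfy*

$$\|u_{n+1}-p\|^2\le(1-\varrho_n)\|u_n-p\|^2+\varrho_n\big(\|p\|^2-\|u_n\|^2+o(1)\big)-\theta\rho_n\|\bar g_n\|^2.\tag{15}$$

**Proof.** We have $2N_n\varepsilon_n+\varsigma_n=o(\varrho_n)$. By (13),

$$\|\bar t_n-u_n\|=o(\varrho_n),\qquad\|\bar g_n-(u_n-z_n)\|=o(\varrho_n).\tag{16}$$

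Put $\rho_n'=\rho_n/(1-\varrho_n)$ and $q_n=\bar t_n-\rho_n'\bar g_n$. Since $u_{n+1}=(1-\varrho_n)u_n-\rho_n(u_n-z_n)$, it follows that

$$\|u_{n+1}-(1-\varrho_n)q_n\|=o(\varrho_n).\tag{17}$$

For large $n$ we have $\rho_n'\le\theta$, so (14) yields

$$\|q_n-p\|^2\le\|\bar t_n-p\|^2-\theta\rho_n'\|\bar g_n\|^2.\tag{18}$$

By (16)–(18), for large $n$,

$$\|u_{n+1}-p\|\le(1-\varrho_n)\|u_n-p\|+\varrho_n(\|p\|+1).$$

Thus $\{u_n\}$ is bounded. Inequality (14) also gives

$$\|\bar g_n\|\le\|\bar t_n-p\|/\theta.\tag{19}$$

Hence $\{\bar g_n\}$ and $\{z_n\}$ are bounded. So are $\{x_n\}$ and $\{v_n\}$, because the searches are eventually successful with $\lambda_n\le\bar\lambda$. Moreover, $q_n-u_n\to0$.

Finally, we have the identity

$$\|(1-\varrho_n)q_n-p\|^2=(1-\varrho_n)\|q_n-p\|^2+\varrho_n\|p\|^2-\varrho_n(1-\varrho_n)\|q_n\|^2.$$

Combining it with (16)–(18) and boundedness gives (15). □

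**Theorem 1.** *Assume (d1)–(d5), and suppose that the point $p$ in (d3) has the least norm in $Ep(f,\mathcal C)$. Then the sequences $\{u_n\}$ and $\{z_n\}$ of Algorithm 1 converge strongly to $p$.*

**Proof.** For large $n$, put

$$b_n=\|p\|^2-\|u_n\|^2-\theta\frac{\rho_n}{\varrho_n}\|\bar g_n\|^2.$$

We claim that $\limsup b_n\le0$. Suppose instead that $b_{n_k}\ge\beta>0$ along a subsequence. Then $\|u_{n_k}\|^2\le\|p\|^2-\beta$. Also $\bar g_{n_k}\to0$, because $\rho_n/\varrho_n\to\infty$.

Pass to a further subsequence with $u_{n_k}\rightharpoonup\hat u$. By (16), $\bar z_{n_k}=\bar t_{n_k}-\bar g_{n_k}\rightharpoonup\hat u$. The vectors $\lambda_{n_k}\bar g_{n_k}\in A(\bar z_{n_k})$ tend to zero, so (d5) shows that $\hat u$ is a solution. But $\|\hat u\|^2\le\|p\|^2-\beta$, which contradicts the minimality of $\|p\|$.

The claim, (15) and Lemma 2 give $u_n\to p$. By (16) and (19), $\bar g_n\to0$, and therefore $z_n\to p$. □

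The proof does not require the solution set to be convex. We next check that the problems treated in [2] are included.

**Corollary 1.** *If (c1)–(c4) hold and (EP) is solvable, then Algorithm 1 converges strongly to $P_{Ep(f,\mathcal C)}(0)$.*

**Proof.** Under these conditions the solution set is closed and convex [1,2]. Let $p=P_{Ep(f,\mathcal C)}(0)$. Conditions (d1) and (d2) follow from (c2)–(c4).

If $v\in A(x)$, then $\langle v,x-p\rangle\ge-f(x,p)\ge0$ by (c1). Thus (d3) holds with $\eta=0$, and (d4) is void. For (d5), use (c3) to pass to the limit in $f(x_k,y)\ge\langle v_k,y-x_k\rangle$. □

**Corollary 2.** *Assume (d1) and (d2), and let (EP) be solvable. If $m(\lambda)>0$ for all $\lambda\in[0,\ell_f]$, then the solution is unique, and Algorithm 1 with depth $N^2$ converges strongly to it.*

**Proof.** Let $p$ be a solution and fix a real number $\mu\in(0,m(0)]$. Then $\mu\|x-p\|\le\|v\|$ whenever $v\in A(x)$. This gives uniqueness, (d5), and (d3) with $\eta=1/\mu$. Condition (d4) is part of the hypothesis. □

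The next bound counts all inner steps. Its implied constants, like those in Theorem 2, depend on the problem and the initial data.

**Corollary 3.** *Assume (d1)–(d4), and take*

$$\varrho_n=\frac1{n+2},\qquad\rho_n=\frac1{\ln(n+10)},\qquad N_n=1+\lceil\ln\ln(n+3)\rceil.$$

*As $\epsilon\to0$, Algorithm 1 finds an $\epsilon$-solution within $\epsilon^{-2-o(1)}$ proximal steps. If $\eta\ell_f<1$ and $d=0$, then $O(\epsilon^{-2}\log^3(1/\epsilon))$ steps suffice.*

**Proof.** Summing (15) gives $\sum_{k=n}^{2n}\rho_k\|\bar g_k\|^2=O(1)$. Hence some $k\in[n,2n]$ has $\|\bar g_k\|^2=O(n^{-1}\log n)$. For this $k$, (13) gives

$$\|v_k\|+\|z_k-x_k\|\le\bar\lambda\|t_k-z_k\|+\varepsilon_k=O\big(\sqrt{n^{-1}\log n}\big).$$

Thus $O(\epsilon^{-2}\log(1/\epsilon))$ outer iterations suffice.

The states are bounded, so the starting residuals in the $k$-th search are $O(N_k^3)$. By (8), this search uses $O(N_k^{4d+6}\log k)$ proximal steps. This is $k^{o(1)}$ for $d=N_k^2$ and $O(\log^2k)$ for $d=0$. □

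If any solution is acceptable as the limit, both (d5) and the minimality of $\|p\|$ can be dropped. The price is a projection onto a ball intersected with a growing number of half-spaces.

> **Algorithm 2** (Shrinking projection variant)
>
> **STEP 0:** Fix a state $s_{-1}$ and set $N=2$.
>
> **STEP 1:** Set $k=0$, $u_0=0$ and $Q_0=\{y\in\mathcal H:\|y\|\le N\}$.
>
> **STEP 2:** Put $\varepsilon_k=N^{-2}(k+1)^{-1}$. Let $(\lambda_k,s_k)$ be the output of Search$(N,u_k,\varepsilon_k,s_{k-1})$, with $s_k=(x_k,z_k,v_k)$. Put $g_k=u_k-z_k$ and
> $$Q_{k+1}=\Big\{y\in Q_k:\langle g_k,u_k-y\rangle\ge\frac{\|g_k\|^2}N-\frac1{k+1}\Big\}.$$
>
> **STEP 3:** If the search was unsuccessful or $Q_{k+1}=\emptyset$, increase $N$ by one and restart at STEP 1. Otherwise put $u_{k+1}=P_{Q_{k+1}}(0)$, increase $k$ by one and return to STEP 2.

**Theorem 2.** *Assume (d1)–(d4). Algorithm 2 restarts finitely often, and its iterates converge strongly to a solution of (EP). It finds an $\epsilon$-solution within $O(\epsilon^{-2}\log(1/\epsilon))$ proximal steps and $O(\epsilon^{-2})$ projections onto the sets $Q_k$.*

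**Proof.** Let $N\ge\max\{\|p\|,1/\theta\}$ be large enough for Lemma 5. Then every search is successful and $p\in Q_0$.

Suppose that $p\in Q_k$, so that $\|u_k\|\le\|p\|$. Put $\xi=2N\varepsilon_k=2/(N(k+1))\le1$. By (13), $\|\bar t-u_k\|\le\xi$ and $\|\bar g-g_k\|\le\xi$. By (14),

$$\theta\|\bar g\|\le\|\bar t-p\|\le2\|p\|+1.$$

Replacing $(\bar g,\bar t)$ by $(g_k,u_k)$ in (14) therefore gives

$$\langle g_k,u_k-p\rangle\ge\theta\|g_k\|^2-B\xi,$$

where $B$ depends only on $\theta$ and $\|p\|$. If also $N\ge2B$, then $p\in Q_{k+1}$. By induction, no restart occurs once $N$ is this large.

Now consider the run after the last restart, in which $N$ is fixed and every search is successful. The sets $Q_k$ decrease, so the projection inequality gives

$$\|u_j-u_k\|^2\le\|u_j\|^2-\|u_k\|^2\qquad(j\ge k).$$

Hence $u_k$ converges strongly to some $u^*$, and $\sum\|u_{k+1}-u_k\|^2\le N^2$. Since $u_{k+1}\in Q_{k+1}$, Young's inequality yields

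$$\|g_k\|^2\le N^2\|u_{k+1}-u_k\|^2+\frac{2N}{k+1}.\tag{20}$$

Success of the search gives

$$\|v_k\|+\|z_k-x_k\|\le N\|g_k\|+\varepsilon_k\to0.\tag{21}$$

By Lemma 3, there are $\bar z_k\to u^*$ and $\bar v_k\in A(\bar z_k)$ with $\bar v_k\to0$. Thus $u^*\in\mathcal C$, and (d1) gives $f(u^*,y)\ge\limsup f(\bar z_k,y)\ge0$ for every $y\in\mathcal C$.

By (20), $\sum_{k=n}^{2n}\|g_k\|^2=O(1)$. Together with (21), this shows that an $\epsilon$-solution appears within $O(\epsilon^{-2})$ iterations. The states are bounded and $N$ is fixed, so by (8) the $k$-th search costs $O(\log k)$ proximal steps. The earlier runs add a finite cost that does not depend on $\epsilon$. □

## 4. Applications to Fixed-Point Problems

The application in [2] concerns $\kappa$-strict pseudocontractions, for which $\kappa<1$. Theorem 1 also allows $\kappa>1$.

**Corollary 4.** *Let $T:\mathcal C\to\mathcal C$ be $L$-Lipschitz with $L\ge1$. Suppose that a fixed point $p$ satisfies*

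$$\|Tx-p\|^2\le\|x-p\|^2+\kappa\|x-Tx\|^2\qquad\forall x\in\mathcal C,\tag{22}$$

*where $\kappa\ge1$ and $(\kappa-1)(L-1)<2$. Put $f(x,y)=\langle x-Tx,y-x\rangle$ and use $d=0$. Then Algorithm 2 converges strongly to a fixed point of $T$. If $I-T$ is demiclosed at zero and $p$ is a fixed point of least norm, then Algorithm 1 converges strongly to $p$.*

**Proof.** Lemma 1 gives (d1), (d2) and $\ell_f\le L-1$. Every $v\in A(x)$ has the form $x-Tx+\nu$ with $\nu\in N_{\mathcal C}(x)$. Since $Tx\in\mathcal C$, we have $\langle\nu,x-Tx\rangle\ge0$, and so $\|v\|\ge\|x-Tx\|$. Therefore the solutions of (EP) are the fixed points of $T$, and demiclosedness of $I-T$ implies (d5).

Expanding (22) gives

$$\langle v,x-p\rangle\ge\langle x-Tx,x-p\rangle\ge-\frac{\kappa-1}2\|x-Tx\|^2\ge-\frac{\kappa-1}2\|v\|^2.$$

Thus (d3) holds with $\eta=(\kappa-1)/2$, and $\eta\ell_f<1$. Theorems 1 and 2 apply. □

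## 5. Applications to Variational-Inequality Problems

Let $F:\mathcal C\to\mathcal H$ be $L$-Lipschitz, and consider the problem

$$\text{find }p\in\mathcal C\text{ such that }\langle F(p),y-p\rangle\ge0\quad\forall y\in\mathcal C.\tag{VIP}$$

For $f(x,y)=\langle F(x),y-x\rangle$, the proximal step needs one evaluation of $F$ and one projection:

$$z^+=P_{\mathcal C}\Big(\frac{w+\tau z-F(z)}{\lambda+\tau}\Big).$$

Lemma 1 and Theorems 1 and 2 give the following result at once.

**Corollary 5.** *Let $F+hI$ be monotone for some $h\ge0$, and let $A=F+N_{\mathcal C}$ satisfy (d3). Suppose that $m(\lambda)>0$ for $1/\eta\le\lambda\le h$, which is automatic if $\eta h<1$. Then Algorithm 2 converges strongly to a solution of (VIP), with the bounds of Theorem 2. If (d5) holds and $p$ is a solution of least norm, then Algorithm 1 converges strongly to $p$.*

One may always take $h=L$, so the whole range $\eta L<1$ of [7,8] is covered without knowledge of $L$ or $\eta$.

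Our next application is to uniform $P$-functions, which need not have a Minty solution. In finite dimensions they are usually treated by pivoting or Newton-type methods [19].

**Corollary 6.** *Let $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_k$ and $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_k$. Suppose that (VIP) is solvable and that, for some $\mu>0$,*

$$\max_i\langle F_i(x)-F_i(x'),x_i-x_i'\rangle\ge\mu\|x-x'\|^2\qquad\forall x,x'\in\mathcal C.\tag{23}$$

*Then Algorithm 1 with depth $N^2$ converges strongly to the unique solution.*

**Proof.** Let $v\in A(x)$, $v'\in A(x')$ and $\lambda\ge0$. Each $N_{\mathcal C_i}$ is monotone, so a maximizing index in (23) satisfies

$$\langle v_i-v_i'+\lambda(x_i-x_i'),x_i-x_i'\rangle\ge\mu\|x-x'\|^2.$$

By the Cauchy–Schwarz inequality, $m(\lambda)\ge\mu$. Corollary 2 applies. □

## 6. Illustrations and Sharpness

**Example 1.** The Nash–Cournot model in [2] has $f(x,y)=\langle Px+Qy+b,y-x\rangle$ on a compact box. Let $Q$ be symmetric and positive semidefinite. Then

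$$D(x,y,z)=\langle(P-Q)(x-y),z-y\rangle,\qquad A(x)=(P+Q)x+b+N_{\mathcal C}(x).$$

Conditions (d1) and (d2) hold, and a solution exists by compactness. In [2], $Q-P$ is negative semidefinite, which makes $f$ monotone.

Suppose instead that all principal minors of $P+Q$ are positive. Then $x\mapsto(P+Q)x+b$ satisfies (23) [19]. As in the proof of Corollary 6, $m(\lambda)>0$ for $\lambda\ge0$, so Corollary 2 applies.

**Example 2.** Regard $\mathcal H=\mathcal C=\mathbb C^3$ as a real Hilbert space. For $\zeta=-1+i$ and $\alpha\ge1$, let

$$F(x)=\big(\zeta(x_1-1),\ \alpha\zeta x_2,\ 0\big).$$

The solutions are the points $(1,0,x_3)$, and $p=(1,0,0)$ has the least norm. We have

$$\langle F(x),x-p\rangle=-|x_1-1|^2-\alpha|x_2|^2,\qquad\|F(x)\|^2=2|x_1-1|^2+2\alpha^2|x_2|^2.$$

The first identity holds for every solution in place of $p$. Thus no solution is a Minty solution, and the best constant in (d3) is $\eta=1/2$. Since $L=\sqrt2\,\alpha$, the product $\eta L$ is arbitrarily large. Nevertheless $m(\lambda)\ge\min\{1,\lambda\}$, and (d5) holds by continuity, so Theorem 1 applies for every $\alpha$.

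Scheme (1) fails on this problem. Take $\phi_n=0$ and recall that in [2], $\rho_n$ and $\chi_n$ are bounded away from zero while $\varrho_n\to0$. Each iteration multiplies the second coordinate by

$$1-\varrho_n-\rho_n\chi_n\alpha\zeta+\rho_n\chi_n^2\alpha^2\zeta^2,$$

whose real part is $1-\varrho_n+\rho_n\chi_n\alpha$. Hence $\|u_n\|\to\infty$ whenever that coordinate is initially nonzero.

We finish by showing that (d4) is needed. For (VIP) with $\mathcal C=\mathcal H$, a *deterministic method* generates points $x_0,x_1,\dots$, each of which is a function of the values of $F$ at the preceding points. Its outputs are counted among these points. It is a *span method* if each $x_k$ lies in the linear span of those values. Algorithm 1, initialized from the origin, is a span method.

**Proposition 1.** *Let $\mathcal C=\mathcal H$ be infinite-dimensional, and consider the operators $F(x)=V(x-p)$, where $V$ is a linear isometry and $\|p\|=1$. They satisfy (d1)–(d3) and (d5) with $\eta=1$ and $\ell_f\le1$. They also satisfy $m(\lambda)>0$ for every $\lambda\ge0$ other than $1$.*

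*(i) For every deterministic method and every $n$, one of these operators gives $\|F(x_k)\|=\|x_k-p\|\ge1$ for all $k\le n$.*

*(ii) If the method is a span method, or if $\mathcal H$ is nonseparable, one of these operators gives this inequality for all $k$.*

**Proof.** The stated properties follow from Lemma 1, the identity $\|F(x)\|=\|x-p\|$ and the bound $m(\lambda)\ge|1-\lambda|$.

For (i) and (ii), we adapt the classical shift example for Krylov methods. Choose an orthonormal sequence $e_0,e_1,\dots$ whose closed span $E$ is a proper subspace. Define an isometry $U$ by $Ue_k=e_{k+1}$ and $U=I$ on $E^\perp$. Run the method on $F_0(x)=Ux-e_0$.

In (i), choose a unit vector $p$ orthogonal to $x_0,\dots,x_n$. In (ii), choose it orthogonal to all $x_k$. This is possible because a span method stays in $E$, and because a sequence cannot span a dense subspace of a nonseparable space. Define

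$$Vx=U\big(x-\langle x,p\rangle p\big)+\langle x,p\rangle e_0.$$

Since $e_0$ is orthogonal to the range of $U$, the map $V$ is an isometry. Moreover, $V(x-p)=F_0(x)$ whenever $x\perp p$. The method therefore generates the same points for $F$ as for $F_0$ at the indices in question, and $\|x_k-p\|^2=\|x_k\|^2+1$. □

**Remark 1.** For $L>1$ and $F$ as in Proposition 1, the map $T=I-(L-1)F$ is $L$-Lipschitz and satisfies (22) with $(\kappa-1)(L-1)=2$. The strict inequality in Corollary 4 is therefore also needed.

## 7. Conclusions

Strong convergence to the minimum-norm solution of a Lipschitz-type equilibrium problem does not require pseudomonotonicity or a Minty solution. Under (d1), (d2) and (d5), it is enough that this solution satisfies a weak Minty inequality and that the invertibility condition (d4) holds. No constant has to be known, and (d4) cannot be omitted.

The gain is in the class of problems that can be solved. An outer iteration of Algorithm 1 costs more than one of (1), and with full nesting the constants in our bounds can be very large. We make no claim of a practical advantage on pseudomonotone problems.
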